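# Exact Sum Capacity of Interference-limited Networks with Many Weak Interferers

Claude

*Autonomous unpublished manuscript*

**Abstract**—Spectrum management assumes Gaussian signaling and no interference cancelation. We show that these assumptions cost nothing when interference comes from many weak sources, even if it is strong in total. Let $\Lambda,W\ge1$ be arbitrary. Suppose that the total leakage into each receiver and out of each transmitter is at most $\Lambda$, that each user's power has normalized marginal value at least $1/W$, and that no single leakage coefficient exceeds $10^{-10}\Lambda^{-12}W^{-10}$. Then Gaussian signaling with optimized block covariances achieves the Shannon sum capacity exactly, for any topology and any number of users and tones. If the cross links have independent uniform phases known only to the receivers, the same holds for ordinary spectrum management with time sharing. We then evaluate the capacity of flat static channels with real gains, shared by systems that each consist of sufficiently many mutually non-interfering links. At any given signal to noise ratio (SNR), frequency division multiple access (FDMA) achieves it whenever the aggregate crosstalk coefficients are at least $1/2$. Frequency reuse does so when this condition holds on the edges of a perfect interference graph. On Hadamard graphs at low SNR, spreading achieves the capacity and beats every spectrum allocation by an unbounded factor. The converse rests on a dimension-free entropic central limit theorem with multiplicative error.

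**Index Terms**—FDMA optimality, interference channel, spectrum management, sum capacity, treating interference as noise

## I. INTRODUCTION

When many links share a band, the usual design method is to let every transmitter use Gaussian signals, let every receiver treat interference as noise, and optimize the power spectra. The optimization is interesting mainly when interference is strong. The sum-rate is then non-concave, and users must decide how to avoid each other.

Hayashi and Luo [1] showed that this problem is NP-hard. They also showed, under a mild condition on the optimum, that it is solved by FDMA once the crosstalk coefficients exceed roughly $1/2$. Related FDMA conditions are due to Etkin, Parekh and Tse [2] and to Zhao and Pottie [3]. Dual methods [4], [5] solve the problem with time sharing. These results compare spectrum allocations with one another. They do not say whether some other code could do better.

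That question has an exact answer in the noisy interference regime [6], [7], [8] and its extension to parallel channels [9]. For finite alphabets, Qu et al. [10] recently obtained one near interference-free channels. To our knowledge, such results do not reach the regime in which users should separate their spectra. Other converses determine the capacity within a constant gap [11] or bound its wideband slope [12]. A general positive answer is impossible, since non-Gaussian inputs can beat Gaussian ones [13], [14], and joint signaling across tones can beat separate signaling [15].

Is spectrum management, then, the right problem to solve in an interference-limited network? We answer this for networks in which each interferer is weak, while the total interference may be large. There are three contributions.

First, Gaussian signaling without cancelation is exactly optimal in such networks, provided that power has a marginal value bounded away from zero (Theorem 3.1). No symmetry is needed, and the Gaussian problem need not be concave.

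Second, under independent phase fading known only to the receivers, the optimal Gaussian strategy is a spectrum allocation. The dual function of [4], [5] is then the dual function of the Shannon capacity (Theorem 4.1).

Third, we compute capacities for flat static channels with real gains, shared by systems of many links. The threshold $1/2$ of [1] becomes a statement about all codes, at any given SNR (Theorem 5.1). For other interference graphs, spectrum allocation loses an unbounded factor, although Gaussian signaling loses nothing (Theorem 5.2).

The converse uses the genie of [6], [7], [8]. As in Geng and Nair [16], we apply it to an extremal input. The new step is an entropic central limit theorem whose error is a small multiple of the non-Gaussianity of the smoothed summands, in every dimension. Earlier rates such as [17], [18] rely on a spectral gap, log-concavity or a bound on the norm. None of these is available, uniformly in the block length, for a good code.

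Section II gives the model, and Section III proves the converse. Section IV treats phase fading, Section V computes capacities, and Section VI concludes.

Superscript $n$ indexes tones and subscripts $k,l$ index users. Logarithms are natural. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\|\xi\|_2=(E|\xi|^2)^{1/2}$.

## II. PRELIMINARIES

### A. Channel model and three sum-rate problems

There are $K$ users (links) and $N$ tones. In each channel use, receiver $k$ observes
$$y_k^n=\sum_{l}h_{lk}^nx_l^n+z_k^n,\qquad z_k^n\sim CN(0,N_0),$$
where $h_{kk}^n\ne0$. Transmitter $k$ has average power at most $P_k$. As in [1], let $\sigma_k^n=N_0/|h_{kk}^n|^2$ and $\alpha_{lk}^n=|h_{lk}^n|^2/|h_{kk}^n|^2$. The *leakage* from $l$ to $k\neq l$ is
$$a_{lk}:=\max_n|h_{lk}^n|^2/|h_{ll}^n|^2=\max_n\alpha_{lk}^n\sigma_l^n/\sigma_k^n .$$

In the *static model*, the gains are fixed and known to everyone. In the *phase-fading model*, every cross gain is multiplied by a uniform phase. These phases are independent across links, tones and channel uses, and only the receivers know them.

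Stack $T$ channel uses into real vectors of dimension $d=2NT$. After scaling,
$$Y_k=X_k+V_k+Z_k,\qquad V_k=\sum_{l\ne k}H_{lk}X_l,\qquad \|H_{lk}\|^2\le a_{lk},$$
with $Z_k$ standard Gaussian. The transmitted energy is $\frac12X_k^{\top}\Pi_kX_k$, where $\Pi_k$ is diagonal with entries $\sigma_k^n$. Under fading, $I(X_k;Y_k)$ is understood conditionally on the matrices $H_{lk}$.

Gaussian inputs with covariances $\Sigma_k$ give $I(X_k;Y_k)$ the value
$$R_k(\Sigma)=\tfrac12E\big[\log\det(A_k+\Sigma_k)-\log\det A_k\big],\qquad A_k=I+\sum_{l\ne k}H_{lk}\Sigma_lH_{lk}^{\top}.$$

We compare three functions of the budget vector $\mathbf P$.

- $C(\mathbf P)$ is the Shannon sum capacity per channel use.
- $C_G(\mathbf P)$ is the supremum of $T^{-1}\sum_kR_k(\Sigma)$ over all $T$ and all covariances that meet the budgets.
- $C_S(\mathbf P)$ is the same supremum with independent, circularly symmetric symbols.

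Thus $C_S$ is the value, with time sharing, of the problem in [1]: maximize $\sum_nf^n(\mathbf S^n)$ subject to $\sum_n\mathbf S^n\le\mathbf P$ and $\mathbf S^n\ge0$, where
$$f^n(\mathbf S)=\sum_k\log\Big(1+\frac{S_k}{\sigma_k^n+\sum_{l\ne k}\alpha_{lk}^nS_l}\Big).$$
All three functions are concave and nondecreasing, and $C_S\le C_G\le C$.

For a price vector $\lambda\ge0$, let $C^*(\lambda)=\sup_{\mathbf P}[C(\mathbf P)-\lambda\cdot\mathbf P]$. Define $C_G^*$ and $C_S^*$ in the same way.

*Definition 2.1:* A price vector $\lambda$ has *level* $W$ if $\lambda_k\sigma_k^n\ge1/W$ for all $k$ and $n$.

For an isolated link, $1/\lambda_k$ is the water level. So $W$ plays the role of the largest SNR.

### B. Non-Gaussianity

For a centered random vector $Y$, let $D(Y)$ be its relative entropy from the centered Gaussian law with the same covariance. This is also the entropy of that Gaussian law minus $h(Y)$. For centered $X$ and an independent standard Gaussian $Z$, put
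$$D_X(t):=D(\sqrt t\,X+Z).$$
We use four standard facts.

**(F1)** [19] We have $D_X(t)=\frac12\int_0^tE|\tilde m_u|^2du$. Here $\tilde m_u$ is $E[X\mid\sqrt uX+Z]$ minus the best linear estimate of $X$.

**(F2)** (Logarithmic Sobolev inequality [20].) If $Y$ is centered, with covariance $A$ and density $p$, then $D(Y)\le\frac12E[\eta^{\top}A\eta]$, where $\eta=\nabla\log p(Y)+A^{-1}Y$.

**(F3)** [20], [21] Let $Y'=BY+(I-BB^{\top})^{1/2}G$, where $\|B\|\le\rho\le1$ and $G$ is an independent standard Gaussian. Passing from $Y$ to $Y'$ multiplies the relative entropy from the standard Gaussian by at most $\rho^2$. If $Y$ is standard Gaussian, then $E[\,\cdot\mid Y]$ maps the $j$-th Hermite chaos of $Y'$ into that of $Y$, with norm at most $\rho^j$.

**(F4)** [16] If $X^{(i)}\to X$ weakly with bounded second moments, then $h(X^{(i)}+Z)\to h(X+Z)$.

## III. SUM-RATE OPTIMALITY OF GAUSSIAN SIGNALING

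### A. The converse

*Assumption A:* For some $\Lambda,W\ge1$ and all $k$,
$$\sum_{l\ne k}a_{lk}\le\Lambda,\qquad\sum_{l\ne k}a_{kl}\le\Lambda,\qquad\max_{l\ne k}a_{lk}\le10^{-10}\Lambda^{-12}W^{-10}.$$

Fix $T$ and a price vector $\lambda$ of level $W$. For independent inputs with finite second moments, let
$$F(X)=\sum_k\Big[I(X_k;Y_k)-\frac{\lambda_k}{2}E\,X_k^{\top}\Pi_kX_k\Big].$$
We will bound $F$ by its values at Gaussian inputs. The first step is to observe that an optimal input never spends much power on a component that carries little information.

*Definition 3.1:* A random vector $X$ with finite second moment is *$W$-subgaussian* if
$$E\big|E[X\mid U]\big|^2\le2W\,I(X;U)$$
for every $U$ jointly distributed with $X$.

This is an averaged form of the entropy characterization of subgaussian laws in [22]. The standard Gaussian is $1$-subgaussian. Taking $U$ constant gives $EX=0$. Taking $U$ to be a noisy observation of one linear functional of $X$, with SNR tending to zero, gives $\operatorname{Cov}X\preceq WI$.

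*Proposition 3.1:* The function $F$ attains its maximum. At any maximizer, every $X_k$ is $W$-subgaussian.

*Proof:* Conditioning on $U$ and removing the conditional mean saves power, and costs at most $I(X_k;U)$ in rate. See Appendix A. ∎

Next, a user loses rate through its own non-Gaussianity, and can gain only through that of its interference.

*Proposition 3.2:* Let the inputs be independent and centered, with covariances $\Sigma_l\preceq WI$. Under Assumption A, with $\tau=1/(8\Lambda^2W^2)$,
$$I(X_k;Y_k)\le R_k(\Sigma)-D_{X_k}(\tau)+D(\sqrt2\,V_k+Z)$$
for every fixed value of the channel matrices.

*Proof:* See Appendix B. ∎

Data processing bounds the last term by a multiple of $\sum_la_{lk}D_{X_l}(\tau)$ when the total leakage is small. To allow large total leakage we need an additional small factor. The following proposition provides it.

*Proposition 3.3:* Let $W,L\ge1$ and $0<\tau\le1/(2W)$. Let the vectors $X_l$ be independent and $W$-subgaussian. Let $H_l$ be matrices whose norms $h_l$ satisfy $h_l\le h\le\tau/2$ and $\sum_lh_l^2\le L$. Then
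$$D\Big(\sum_lH_lX_l+Z\Big)\le\frac{240\,LW\,h}{\tau^2}\sum_lh_l^2\,D_{X_l}(\tau).$$

*Proof:* For a subgaussian input, the energy of the nonlinear part of the conditional mean decays at least linearly as the SNR decreases. The score of the sum is then expressed through these nonlinear parts. See Appendix C. ∎

*Theorem 3.1:* Suppose that Assumption A holds, in either channel model. Then
$$C^*(\lambda)=C_G^*(\lambda)$$
for every $\lambda$ of level $W$. Consequently, $C(\mathbf P)=C_G(\mathbf P)$ whenever $C_G$ has a supergradient of level $W$ at $\mathbf P$.

*Proof:* Let $X$ maximize $F$. Apply Proposition 3.3 to the matrices $\sqrt2H_{lk}$, with
$$L=2\Lambda,\qquad h=\sqrt2\cdot10^{-5}\Lambda^{-6}W^{-5},\qquad\tau=1/(8\Lambda^2W^2).$$
Summing over $k$ gives
$$\sum_kD(\sqrt2V_k+Z)\le\frac{240\cdot2\Lambda W h}{\tau^2}\cdot2\Lambda\sum_lD_{X_l}(\tau)\le0.87\sum_lD_{X_l}(\tau).$$
By Proposition 3.2, averaged over the phases if necessary,
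$$\max F\le\sum_k\Big[R_k(\Sigma)-\frac{\lambda_k}2\operatorname{tr}(\Pi_k\Sigma_k)\Big]\le T\,C_G^*(\lambda).\tag{1}$$
Fano's inequality gives $C^*(\lambda)\le\sup_TT^{-1}\max F$, which proves the first claim. If $\lambda$ is a supergradient of $C_G$ at $\mathbf P$, then
$$C(\mathbf P)\le C_G^*(\lambda)+\lambda\cdot\mathbf P=C_G(\mathbf P).\qquad∎$$

### B. The role of the hypotheses

Some lower bound on the prices is needed. Suppose that, on a single tone, an optimal Gaussian strategy leaves part of a budget unused. That user can superpose a message of such low rate that every receiver hearing it decodes and removes it first. Then $C>C_G$.

The next proposition shows that the possible gain is small. It also shows that the price condition holds automatically for a pooled budget on a flat channel.

*Proposition 3.4:* Suppose that Assumption A holds.

(a) For every $\mathbf P>0$,
$$C(\mathbf P)-C_G(\mathbf P)\le W^{-1}\sum_kP_k/\min_n\sigma_k^n .$$

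(b) Let $N=1$, $\sigma_k=1$, $p>0$ and $W\ge(1+(1+\Lambda)p)^2$. Then $C$ and $C_G$ have the same supremum over $\sum_kP_k\le Kp$.

*Proof:* See Appendix D. ∎

The individual leakages must also be polynomially small in $\Lambda$. The example below uses skewed inputs, an idea of Abbe and Zheng [13].

*Proposition 3.5:* Consider the static model with $N=1$, $N_0=1$, direct gains $1$ and all cross gains $-h$. Suppose that $h^2\le1/2$ and $2(K-1)h^3>1$. Then $C^*(\lambda)>C_G^*(\lambda)$ for all equal prices slightly below $1$.

*Proof:* See Appendix E. ∎

Here $\Lambda=(K-1)h^2$ for large $K$. So even for $W=2$, the leakage bound in Assumption A cannot exceed $1/(4\Lambda^2)$ asymptotically.

## IV. OPTIMALITY OF SPECTRUM MANAGEMENT UNDER PHASE FADING

The covariances in Theorem 3.1 may correlate different symbols and tones. Spectrum management does not use this freedom, and it depends only on the magnitudes of the gains. If the transmitters cannot track the phases, the freedom is worthless.

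*Theorem 4.1:* Suppose that Assumption A holds in the phase-fading model. Then, for every $\lambda$ of level $W$,
$$C^*(\lambda)=C_S^*(\lambda)=\sum_n\max_{\mathbf S\ge0}\big[f^n(\mathbf S)-\lambda\cdot\mathbf S\big].$$
Consequently, $C(\mathbf P)=C_S(\mathbf P)$ whenever $C_S$ has a supergradient of level $W$ at $\mathbf P$.

*Proof:* Let $F_G(\Sigma)$ be the middle expression in (1). The covariances there satisfy $0\preceq\Sigma_k\preceq WI$.

On this set, $F_G$ is concave in each $\Sigma_k$ separately. Indeed, $A_k+\Sigma_k\preceq3\Lambda WI$. So the second derivative of $R_k$ in a symmetric direction $\Delta$ is at most $-\|\Delta\|_F^2/(18\Lambda^2W^2)$. For $l\ne k$, that of $R_l$ is at most $a_{kl}^2\|\Delta\|_F^2/2$. By Assumption A, the sum is nonpositive.

Let $O$ rotate every complex symbol by its own phase. Replacing $\Sigma_k$ by $O\Sigma_kO^{\top}$ leaves $F_G$ unchanged, because the uniform phases of $H_{kl}$ and $H_{lk}$ absorb $O$. By concavity, averaging $\Sigma_k$ over $O$ does not decrease $F_G$.

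Do this for each $k$ in turn. The resulting Gaussian inputs have independent, circularly symmetric symbols. Hence $\max F\le T\,C_S^*(\lambda)$, and we conclude as in Theorem 3.1. ∎

The functions $f^n$ need not be jointly concave. For example, the maximizing allocations may be FDMA, full sharing, or partial reuse.

## V. CAPACITY OF INTERFERENCE-LIMITED SYSTEMS

We return to the static model, with $N=1$ and real gains of arbitrary signs. Consider $M$ systems with noise levels $\sigma_v$, budgets $P_v>0$ and crosstalk coefficients $\alpha_{uv}\ge0$.

*Definition 5.1:* In the *$m$-fold network*, system $v$ has $m$ links that do not interfere with one another. Each of them has noise level $\sigma_v$ and budget $P_v$. The crosstalk coefficient from any link of system $u$ to any link of system $v\ne u$ is $\alpha_{uv}/m$.

The total crosstalk that a receiver gets from system $u$ is $\alpha_{uv}$ for every $m$. The case $m=1$ is an ordinary $M$-user channel. We mark the $m$-fold network by a superscript $(m)$.

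*Proposition 5.1:* We have $C_G^{(m)}=mC_G^{(1)}$ and $C_S^{(m)}=mC_S^{(1)}$. If $C_G^{(1)}$ has a supergradient $\lambda$ at $\mathbf P$ with positive entries, then
$$C^{(m)}(\mathbf P)=m\,C_G^{(1)}(\mathbf P)$$
for all sufficiently large $m$.

*Proof:* The interference covariances depend only on the average covariance in each system. Each rate is concave in the user's own covariance. So averaging within systems does not lower the sum-rate. This proves the first claim, and the same identity for $C_G^*$ when prices are constant within systems.

Choose $W\ge1$ so that $\lambda$ has level $W$. Let $\Lambda\ge1$ bound the row and column sums of $(\alpha_{uv}\sigma_u/\sigma_v)_{u\ne v}$. Assumption A holds for $m\ge10^{10}\Lambda^{13}W^{10}$, and Theorem 3.1 applies. ∎

### A. FDMA and frequency reuse

For a graph $\mathcal G$ on the systems, let $\mathrm{STAB}(\mathcal G)$ be the convex hull of the indicator vectors of its independent sets. Its points are the bandwidth shares available when adjacent systems use disjoint bands.

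*Theorem 5.1:* Let $\mathcal G$ be a perfect graph. Suppose that $\alpha_{uv}\ge1/2$ for adjacent $u,v$, and $\alpha_{uv}=0$ otherwise. For any noise levels and budgets, and all sufficiently large $m$,
$$C^{(m)}(\mathbf P)=m\max_{\theta\in\mathrm{STAB}(\mathcal G)}\sum_v\theta_v\log\Big(1+\frac{P_v}{\theta_v\sigma_v}\Big).$$
In particular, if $\alpha_{uv}\ge1/2$ for all $u\neq v$, then FDMA achieves the sum capacity, which equals $m\log(1+\sum_vP_v/\sigma_v)$.

*Proof:* We extend the convexity argument of [1], [3] to covariances that need not commute, and apply it to each clique. See Appendix F. ∎

The constant $1/2$ cannot be lowered. Take two systems with unit noise, equal budgets $p$ and symmetric crosstalk $\alpha<1/2$. For each pair of links, sharing gives $2p-(1+2\alpha)p^2+O(p^3)$, while FDMA gives $2p-2p^2+O(p^3)$.

### B. Networks in which spectrum allocation is far from optimal

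Let $r\ge8$ be a multiple of $4$. The *Hadamard graph* has vertex set $\{\pm1\}^r$, and two vertices are adjacent if they are orthogonal. It is regular of degree $\binom r{r/2}$, with least eigenvalue $-\binom r{r/2}/(r-1)$ [24]. Its independence number $\iota$ is at most $(2-c)^r$ for an absolute constant $c>0$ [25].

*Theorem 5.2:* Let $\alpha_{uv}=1$ on the edges of the Hadamard graph and $\alpha_{uv}=0$ elsewhere. Let $\sigma_v=1$ and $P_v=p\le1/(8r^2)$. For all sufficiently large $m$,
$$C^{(m)}=m\,\frac{2^r}{r}\log(1+rp),\qquad\text{whereas}\qquad C_S^{(m)}\le m\,\iota\log\Big(1+\frac{2^rp}{\iota}\Big).$$
At $p=1/(8r^2)$, the ratio $C^{(m)}/C_S^{(m)}$ is at least $2^r/(16r^3\iota)$, which grows exponentially in $r$.

*Proof:* System $v$ spreads its symbols with the signature $v$, so its interferers are orthogonal to it. The Gaussian converse is a matrix form of the eigenvalue bound of Hoffman and Lovász [26]. See Appendix G. ∎

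The same gap between orthogonal representations and colorings separates quantum from classical communication in [27]. Here it separates spreading from frequency reuse.

## VI. CONCLUDING REMARKS

When interference comes from sufficiently many weak sources and power has positive value, Gaussian signaling without cancelation achieves the sum capacity. The remaining restriction of spectrum management is that all users signal along a common basis. In this regime, that restriction is harmless under phase fading and in the setting of Theorem 5.1. It is very costly in the setting of Theorem 5.2.

Two limitations remain. The constants in Assumption A are far from practical, and we have not optimized them. The best exponent of $\Lambda$ lies between $2$ and $12$. Also, Theorem 5.1 requires the crosstalk to be spread over many links. It does not determine the capacity for $m=1$, where a single interferer is strong.

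## APPENDIX A
## PROOF OF PROPOSITION 3.1

We have $I(X_k;Y_k)\le\frac d2\log(1+E|X_k|^2/d)$, while the cost is at least $E|X_k|^2/(2W)$. So a maximizing sequence has bounded second moments, and a subsequence converges weakly to independent inputs.

By (F4), the mutual informations converge. Under fading we also use bounded convergence over the phases. The costs are lower semicontinuous. Hence the limit is a maximizer.

Let $X$ be any maximizer, and let $U$ be jointly distributed with $X_k$. Take $(X_k,U)$ independent of the other inputs, the noise and the phases. Then
$$I(X_k;Y_k)\le I(X_k;U)+I(X_k;Y_k\mid U),\qquad I(X_l;Y_l)\le I(X_l;Y_l\mid U)\quad(l\ne k).$$
Let $X^u$ be the input in which $X_k$ has its conditional law given $U=u$, shifted to mean zero. Shifts do not change mutual information. With $\mu=E[X_k\mid U]$, we get
$$F(X)\le E\,F(X^U)+I(X_k;U)-\frac{\lambda_k}2E\,\mu^{\top}\Pi_k\mu .$$
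Since $F(X^u)\le F(X)$ and $\lambda_k\Pi_k\succeq I/W$, it follows that $E|\mu|^2\le2W\,I(X_k;U)$.

## APPENDIX B
## PROOF OF PROPOSITION 3.2

Drop the index $k$. We have $\|A\|\le1+\Lambda W\le2\Lambda W$, so $\tau A^2\preceq I/2$. With an independent standard Gaussian $G$, define
$$Z'=\sqrt\tau AZ+(I-\tau A^2)^{1/2}G,\qquad S=\sqrt\tau X+Z'.$$
Then $Z'$ is standard Gaussian. Moreover, $Z=\sqrt\tau AZ'+Z_0$, where $Z_0\sim N(0,I-\tau A^2)$ is independent of $Z'$. Therefore
$$I(X;Y)\le I(X;Y,S)=I(X;S)+h(Y\mid S)-h(V+Z_0).\tag{2}$$

Suppose first that the inputs are Gaussian. The vector $S-\sqrt\tau Y=Z'-\sqrt\tau(V+Z)$ is uncorrelated with $X$ and with $V+Z$, so it is independent of $(X,Y)$. The right side of (2) then equals $R_k(\Sigma)$.

Now take general inputs with the same covariances, and compare each term with its Gaussian value. The term $I(X;S)$ is smaller by $D_X(\tau)$. The term $h(Y\mid S)$ is no larger. The term $h(V+Z_0)$ is smaller by $D(V+Z_0)$.

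Finally, $\operatorname{Cov}Z_0\succeq I/2$. Data processing gives
$$D(V+Z_0)\le D(V+Z/\sqrt2)=D(\sqrt2V+Z).$$

## APPENDIX C
## PROOF OF PROPOSITION 3.3

*Step 1: the nonlinear part of the conditional mean.* Let $X$ be $W$-subgaussian with covariance $\Sigma$. Let $Y_t=\sqrt tX+G_t$, where $G_t$ is an independent standard Gaussian. Define
$$\xi_t:=E[X-\sqrt t\,\Sigma G_t\mid Y_t]=(I+t\Sigma)\tilde m_t,\qquad e(t):=E|\xi_t|^2 .$$
The second expression for $\xi_t$ follows by substituting $G_t=Y_t-\sqrt tX$.

For $s\le t$, generate $Y_s=\sqrt{s/t}\,Y_t+\sqrt{1-s/t}\,G'$ with an independent standard Gaussian $G'$. Then $E[G_t\mid X,G_s]=\sqrt{s/t}\,G_s$, and so
$$E[\xi_t\mid Y_s]=\xi_s.\tag{3}$$
In particular, $e$ is nondecreasing. From now on put $t=\tau/2$ and $\delta=D_X(\tau)$. By (F1) and $\tau W\le1/2$,
$$\delta\ge\frac12\int_t^\tau\frac{e(u)}{(1+\tau W)^2}\,du\ge\frac{\tau\,e(t)}9.\tag{4}$$

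*Step 2: linear decay.* We claim that
$$e(s)\le160\,s\,\delta/\tau^2\qquad(0<s\le t).\tag{5}$$
Let $U=\xi_t+\sqrt W\,G$, where $G$ is a further independent standard Gaussian. By (3), $E[U\mid Y_s]=\xi_s$.

Generate $\hat Y$ from $U$ alone, in such a way that $(U,\hat Y)$ has the law of $(U,Y_s)$. Given $Y_t$, the pair $(G,\hat Y)$ is independent of $(X,G_t)$. Hence
$$E[U\mid\hat Y]=E[X\mid\hat Y]-\sqrt t\,\Sigma\,E[G_t\mid\hat Y]+\sqrt W\,E[G\mid\hat Y].$$
By data processing, each of $X$, $G_t$ and $G$ has mutual information at most $I(U;Y_s)$ with $\hat Y$. Apply Definition 3.1 to the three terms, and use $tW\le1/4$. This gives
$$e(s)\le2W\big(2+\sqrt{tW}\big)^2I(U;Y_s)\le\tfrac{25}2\,W\,I(U;Y_s).\tag{6}$$

Let $\gamma_u=N(0,I+u\Sigma)$. After whitening, the passage from $Y_t$ to $Y_s$ has the form in (F3), with
$$B=\sqrt{s/t}\,(I+t\Sigma)^{1/2}(I+s\Sigma)^{-1/2},\qquad\|B\|^2\le\min\{1,\,5s/(4t)\}.$$
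Since $U$, $Y_t$, $Y_s$ form a Markov chain,
$$I(U;Y_s)\le E\,\mathrm{KL}(P_{Y_s|U}\|\gamma_s)\le\frac{5s}{4t}\,E\,\mathrm{KL}(P_{Y_t|U}\|\gamma_t)=\frac{5s}{4t}\big[I(U;Y_t)+D_X(t)\big].$$
Here $I(U;Y_t)\le e(t)/(2W)$ and $D_X(t)\le\delta$. Combining this with (4), (6) and $W\le1/(2\tau)$ yields
$$e(s)\le\frac{125\,s}{4\tau}\Big(\frac{e(t)}2+W\delta\Big)\le\frac{125\,s}{4\tau}\cdot\frac{5\delta}\tau,$$
which proves (5).

*Step 3: the score of the sum.* Let $V=\sum_lH_lX_l$, $Y=V+Z$, $\Sigma_l=\operatorname{Cov}X_l$ and $A=\operatorname{Cov}Y$. Put $s=h$, so that $h_l^2\le s\le\tau/2$. With independent standard Gaussians $G_l'$, define
$$G_l=H_l^{\top}Z/\sqrt s+(I-H_l^{\top}H_l/s)^{1/2}G_l',\qquad \bar Y_l=\sqrt sX_l+G_l.$$
Each $G_l$ is standard Gaussian. Let $\xi_l=E[X_l-\sqrt s\,\Sigma_lG_l\mid\bar Y_l]$ and $e_l=E|\xi_l|^2$.

The vector $Z-H_lG_l/\sqrt s$ is independent of $G_l$. So $Y$ equals $H_l\bar Y_l/\sqrt s$ plus a vector independent of $(X_l,G_l)$. It follows that
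$$E[\xi_l\mid Y]=E[X_l-\sqrt s\,\Sigma_lG_l\mid Y]=E[X_l-\Sigma_lH_l^{\top}Z\mid Y].$$
Set $\zeta=\sum_lH_l\xi_l$. Summing the last identity gives $E[\zeta\mid Y]=Y-A\,E[Z\mid Y]$.

The density of $Y$ satisfies $\nabla\log p(Y)=-E[Z\mid Y]$. Thus the vector $\eta$ in (F2) is $A^{-1}E[\zeta\mid Y]$. As $A\succeq I$,
$$D(Y)\le\tfrac12E|\zeta|^2.\tag{7}$$

*Step 4: the energy of $\zeta$.* The vectors $\xi_l$ are independent given $Z$. Hence
$$E|\zeta|^2\le\sum_lh_l^2e_l+\Big(\sum_lh_l\,\|E[\xi_l\mid Z]\|_2\Big)^2.\tag{8}$$
Let $g_l(G_l)=E[\xi_l\mid G_l]$. Since $X_l$ is independent of $(G_l,Z)$, we have $E[\xi_l\mid Z]=E[g_l(G_l)\mid Z]$.

The function $g_l$ has mean zero and energy at most $e_l$. Its linear part is $M_lG_l$, where $M_l=E[\xi_lG_l^{\top}]$. Put $\tilde m=(I+s\Sigma_l)^{-1}\xi_l$ and $\Gamma=E[\tilde m\tilde m^{\top}]$. The vector $\tilde m$ is a function of $\bar Y_l$ and is uncorrelated with $\bar Y_l$. Therefore
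$$E[\tilde mX_l^{\top}]=\Gamma\preceq\Sigma_l\preceq WI.$$
Using $G_l=\bar Y_l-\sqrt sX_l$, we obtain $M_l=-\sqrt s(I+s\Sigma_l)\Gamma$. Since $\Gamma^2\preceq W\Gamma$, this gives $\|M_l\|_F^2\le sWe_l$.

Apply (F3) with $\rho=h_l/\sqrt s$, separately to the linear part of $g_l$ and to its chaoses of order at least two. Then
$$\|E[\xi_l\mid Z]\|_2^2\le\frac{h_l^2}s\cdot sWe_l+\frac{h_l^4}{s^2}e_l\le(W+1)h_l^2e_l.$$
By (7), (8) and the Cauchy–Schwarz inequality,
$$D(Y)\le\tfrac12\big(1+(W+1)L\big)\sum_lh_l^2e_l\le\tfrac32LW\sum_lh_l^2e_l.$$
Finally, (5) gives $e_l\le160\,h\,D_{X_l}(\tau)/\tau^2$, which completes the proof.

## APPENDIX D
## PROOF OF PROPOSITION 3.4

(a) Let $\lambda\ge0$ be a supergradient of $C_G$ at $\mathbf P$. Put $\lambda_k'=\lambda_k+1/(W\min_n\sigma_k^n)$. Then $\lambda'$ has level $W$, and
$$C(\mathbf P)\le C_G^*(\lambda')+\lambda'\cdot\mathbf P\le C_G^*(\lambda)+\lambda'\cdot\mathbf P=C_G(\mathbf P)+(\lambda'-\lambda)\cdot\mathbf P.$$

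(b) Let $Kc(p)$ be the supremum of $C_G$ over $\sum_kP_k\le Kp$. The function $c$ is concave. Equal white inputs give
$$c(p)\ge\log\Big(1+\frac p{1+\Lambda p}\Big)\ge\frac{p}{1+(1+\Lambda)p}.$$
For feasible $\Sigma$ and $t\ge1$,
$$R_k(t\Sigma)=\tfrac12E\int_0^1\operatorname{tr}\big[\Sigma_k(t^{-1}I+A_k-I+u\Sigma_k)^{-1}\big]du.$$
By the spectral theorem, the average rate per user and channel use is therefore $b(t)=\int(t^{-1}+x)^{-1}\mu(dx)$. Here $\mu$ is a measure on $[0,\infty)$, independent of $t$, of mass at most $p$.

With $y=1/(1+x)$, we have $(t^{-1}+x)^{-1}\ge y+(1-t^{-1})y^2$. The Cauchy–Schwarz inequality gives $b(t)\ge b(1)+(1-t^{-1})b(1)^2/p$. Hence
$$c(tp)\ge c(p)+(1-t^{-1})c(p)^2/p.$$
So the right derivative of $c$ at $p$ is at least $(c(p)/p)^2\ge1/W$. Apply Theorem 3.1 with this common price.

## APPENDIX E
## PROOF OF PROPOSITION 3.5

We first fix notation for Appendices E–G, where $N=1$ and the gains are real. Let $\overline{\operatorname{tr}}=\operatorname{tr}/d$, $S_v=\sigma_v\Sigma_v$ and $J_v=\sum_{u\ne v}\alpha_{uv}S_u$. The power of user $v$ is $\overline{\operatorname{tr}}\,S_v$. Its Gaussian rate per channel use is
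$$\bar R_v=\overline{\operatorname{tr}}\big[\log(\sigma_vI+J_v+S_v)-\log(\sigma_vI+J_v)\big],$$
which decreases as $J_v$ increases in the semidefinite order.

Suppose that $\sigma_v=1$ and that all prices equal $1/(1+s)$, with $s>0$. For fixed $T$, any maximizer of the priced Gaussian sum-rate satisfies
$$S_v\preceq sI.\tag{9}$$
Indeed, lowering an eigenvalue $x>s$ reduces $\bar R_v$ by at most $1/(1+x)$ per unit of power, to first order. This is less than the price, and no other rate decreases.

Now consider the channel of the proposition, and let $\kappa=1+2(K-1)h^2$. By (9), uniformly in $T$,
$$\bar R_k=\overline{\operatorname{tr}}\big[S_k-\tfrac12S_k^2-S_kJ_k\big]+O(s^3).$$
With $S=\sum_kS_k$, the subtracted quadratic terms add up to
$$\tfrac12\,\overline{\operatorname{tr}}\Big[(1-2h^2)\sum_kS_k^2+2h^2S^2\Big]\ge\frac{\kappa}{2K}\,\overline{\operatorname{tr}}\,S^2.$$
Hence $C_G^*(\lambda)\le Ks^2/(2\kappa)+O(s^3)$.

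Next, use independent inputs $\sqrt u\,(\beta-q)$ in every real dimension, where $\beta$ is Bernoulli with mean $q$. Their power is $p=uq(1-q)$. Consider a standard Gaussian plus a sum of independent terms $c_i(\beta_i-q)$. Its density relative to $N(0,1)$ is
$$1+q\sum_i\big(e^{c_iy-c_i^2/2}-1-c_iy\big)+O(q^2e^{c|y|})$$
for a constant $c$. By dominated convergence, its relative entropy from $N(0,1)$ is
$$\tfrac12q^2\sum_{i,j}\psi(c_ic_j)+o(q^2),\qquad\psi(x):=e^x-1-x.$$
Apply this to $Y_k$ and to $V_k+Z_k$. Each user achieves the rate $p-\kappa'p^2/2+o(p^2)$, where
$$\kappa'=\frac{2\psi(u)+4(K-1)\psi(-hu)}{u^2}=\kappa+\frac u3\big(1-2(K-1)h^3\big)+O(u^2).$$
Fix a small $u$ with $\kappa'<\kappa$, and take $p=s/\kappa'$. Then $C^*(\lambda)\ge Ks^2/(2\kappa')-o(s^2)$. This exceeds $C_G^*(\lambda)$ for small $s$.

## APPENDIX F
## PROOF OF THEOREM 5.1

We first determine $C_G^{(1)}$. Fix feasible covariances and a clique $Q$. Let $S=\sum_{u\in Q}S_u$. For $v\in Q$, put
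$$E_v=S^{-1/2}S_vS^{-1/2},\qquad B=S(2\sigma_vI+S)^{-1},$$
with $S^{-1/2}$ taken on the range of $S$. Then $\sum_{v\in Q}E_v\preceq I$.

Let $\phi(x)=\log\frac{1+x}{1-x}$. It is convex on $[0,1)$ and vanishes at $0$. Since $J_v\succeq(S-S_v)/2$,
$$\bar R_v\le\overline{\operatorname{tr}}\big[\log(2\sigma_vI+S+S_v)-\log(2\sigma_vI+S-S_v)\big]=\overline{\operatorname{tr}}\,\phi(B^{1/2}E_vB^{1/2}).$$
The matrix $B^{1/2}E_vB^{1/2}$ has the same spectrum as $E_v^{1/2}BE_v^{1/2}$. Let $e$ be a unit eigenvector of the latter, and let $w=E_v^{1/2}e$. Then $|w|\le1$, so Jensen's inequality gives $\phi(w^{\top}Bw)\le w^{\top}\phi(B)w$.

Sum this over an eigenbasis, and note that $\phi(B)=\log(I+S/\sigma_v)$. With $\theta_v^Q=\overline{\operatorname{tr}}\,E_v$, we obtain
$$\bar R_v\le\overline{\operatorname{tr}}\big[E_v\log(I+S/\sigma_v)\big]\le\theta_v^Q\log\Big(1+\frac{P_v}{\theta_v^Q\sigma_v}\Big).$$
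The last step uses the concavity of the logarithm and $\overline{\operatorname{tr}}(E_vS)\le P_v$.

Let $\theta_v=\min_{Q\ni v}\theta_v^Q$. The rate bound holds with $\theta_v$ in place of $\theta_v^Q$. Also $\theta\ge0$, and $\sum_{v\in Q}\theta_v\le1$ for every clique $Q$. For a perfect graph, these inequalities describe $\mathrm{STAB}(\mathcal G)$ [23].

Conversely, frequency reuse attains these rates for every $\theta\in\mathrm{STAB}(\mathcal G)$. So $C_G^{(1)}(\mathbf P)$ equals the maximum in the theorem.

Each summand has infinite slope at $\theta_v=0$, so a maximizer $\theta^*$ has positive entries. Holding $\theta^*$ fixed gives a smooth lower bound on $C_G^{(1)}$ that is tight at $\mathbf P$. Hence any supergradient at $\mathbf P$ has entries
$$\lambda_v=1/(\sigma_v+P_v/\theta_v^*)>0.$$
Proposition 5.1 completes the proof.

## APPENDIX G
## PROOF OF THEOREM 5.2

Let $M=2^r$, $s=rp\le1/(8r)$ and $\nu=\binom r{r/2}/(r-1)\ge10$. Write $u\sim v$ for adjacency.

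*Achievability.* Over $r$ channel uses, system $v$ sends $v$ times a $CN(0,p)$ symbol. Its receiver projects onto $v$, which removes all interference. The rate is $r^{-1}\log(1+s)$.

*Gaussian converse.* Use the common price $\lambda=1/(1+s)$ and a maximizer satisfying (9). Put $J_v'=(8/\nu)\sum_{u\sim v}S_u$. Then $J_v'\preceq J_v$ and $\|J_v'\|\le8(r-1)s\le1$. Hence $(I+J_v)^{-1}\preceq I-J_v'/2$.

By the concavity of $\log\det$, and since $S_v(I+S_v)^{-1}\succeq S_v/2$,
$$\bar R_v=\overline{\operatorname{tr}}\log\big(I+S_v^{1/2}(I+J_v)^{-1}S_v^{1/2}\big)\le\overline{\operatorname{tr}}\log(I+S_v)-\frac2\nu\sum_{u\sim v}\overline{\operatorname{tr}}(S_uS_v).\tag{10}$$

On $[0,s]$, the function $g(x)=\log(1+x)-\lambda x$ increases from $0$ to $g^*=g(s)$. It satisfies
$$g(x)\le\frac{xs}{1+s},\qquad g^*\ge\frac{s^2}{2(1+s)^2}.$$
Define $\varphi=1-\sqrt{1-g/g^*}$. Then $g=g^*(2\varphi-\varphi^2)$ and $0\le\varphi\le g/g^*$. Hence $\sqrt{g^*}\,\varphi(x)\le\sqrt2\,x$.

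Let $\Phi_v=\varphi(S_v)$. It follows that $g^*\,\overline{\operatorname{tr}}(\Phi_u\Phi_v)\le2\,\overline{\operatorname{tr}}(S_uS_v)$. With $\mathbf A$ the adjacency matrix, (10) gives
$$\sum_v\big(\bar R_v-\lambda\,\overline{\operatorname{tr}}\,S_v\big)\le g^*\,\overline{\operatorname{tr}}\Big[2\sum_v\Phi_v-\sum_{u,v}(I+\mathbf A/\nu)_{uv}\Phi_u\Phi_v\Big].$$
The matrix $I+\mathbf A/\nu$ is positive semidefinite, and it has eigenvalue $r$ on the all-ones vector. Thus $I+\mathbf A/\nu\succeq(r/M)\mathbf 1\mathbf 1^{\top}$. With $\Phi=\sum_v\Phi_v$, the right side is at most
$$g^*\,\overline{\operatorname{tr}}\big[2\Phi-(r/M)\Phi^2\big]\le g^*M/r.$$
So the Gaussian dual function at $\lambda$ is at most
$$g^*M/r=(M/r)\log(1+s)-\lambda Mp.$$
Spreading attains this value. Hence $C_G^{(1)}=(M/r)\log(1+s)$, and the common price $\lambda$ is a supergradient. Proposition 5.1 gives the formula for $C^{(m)}$.

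*Spectrum allocations.* By Proposition 5.1, we may take $m=1$. On one symbol, $S_v$ and $J_v$ are scalars. Let $\theta_v=S_v/(S_v+J_v)$, with $\theta_v=0$ if $S_v=0$.

Give the vertices independent exponential clocks with rates $S_v$. The vertices that ring before all their neighbors form an independent set, and $v$ belongs to it with probability $\theta_v$. So $\sum_v\theta_v\le\iota$.

By concavity, $\log(1+J_v)\ge(1-\theta_v)\log(1+S_v+J_v)$. The rate of $v$ is therefore at most $\theta_v\log(1+S_v/\theta_v)$. Sum over $v$, average over the symbols, and apply Jensen's inequality. This gives $C_S^{(1)}\le\iota\log(1+Mp/\iota)$.

Finally, at $p=1/(8r^2)$ we have $(M/r)\log(1+rp)\ge M/(16r^2)$ and $\log(1+Mp/\iota)\le r$. The bound on the ratio follows.
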